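\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K_d}

\title{\textbf{An elementary proof of the universal deviation inequality for random polytopes}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short, self-contained proof of Brunel's deviation inequality for the volume missed by the convex hull of $n$ uniform points in a convex body of $\R^d$, $d\geq 2$. It replaces metric entropy by a union bound over the possible sets of vertices, and yields the optimal exponential rate, with constants polynomial in $d$. This contains the inequality as originally stated for $d\leq 12$. For $d\geq 13$, the rate originally stated is too large to hold, and ours is the best possible correction.
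\end{abstract}

\section{Introduction}

The convex hull of $n$ independent uniform points in a convex body $K\subseteq\R^d$ is a random polytope, and the volume $V_n$ of the part of $K$ that it misses has been studied since Rényi and Sulanke \cite{RS63,RS64}. Groemer \cite{Groemer74} showed that ellipsoids maximize its expectation among bodies of a given volume. Bárány and Larman \cite{BL88} compared this expectation with the volume of the wet part of $K$; for ellipsoids, both have order $n^{-2/(d+1)}$. Vu \cite{Vu05} proved concentration inequalities with constants depending on $K$. Brunel \cite[Theorem 1]{Brunel13} then gave a bound on the whole upper tail, of the form
\begin{equation}\label{Brunel}
\PP\left[n\left(\frac{V_n}{|K|}-C_2n^{-2/(d+1)}\right)>x\right]\leq C_1e^{-\gamma x},\quad \forall n\geq 1,\ \forall x>0,
\end{equation}
where $|K|$ is the volume of $K$ and the positive constants $C_1,C_2,\gamma$ depend only on $d$. He later shortened the argument and extended it to bounded densities \cite{Brunel17}; that version gives $\gamma=1$. Both proofs use John's ellipsoid, Steiner's formula and, for the main difficulty, Bronshtein's theorem \cite{Bronshtein76} that the convex subsets of a ball have $\delta$-entropy of order $\delta^{-(d-1)/2}$. More recently, Pafis \cite{Pafis26} obtained tail bounds for general measures through the wet part. Uniformly in $K$, they give a threshold of order $(x/n)^{2/(d+1)}$ at probability $e^{-x}$, $x\geq1$, where \eqref{Brunel} gives $n^{-2/(d+1)}+x/n$.

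The purpose of this note is to prove \eqref{Brunel} from scratch, with none of these tools. Among $k$ points in a bounded set, at least half lie within distance $O(k^{-2/(d-1)})$ of the convex hull of the others. By symmetry, the probability $p_k$ that $k$ random points are in convex position therefore satisfies $p_k\leq Ak^{-2/(d-1)}p_{k-1}$, for a constant $A$. A union bound over the possible sets of vertices finishes the proof.

Several ingredients have appeared before. The order of magnitude of $p_k^{1/k}$ is due to Bárány \cite{Barany01}, as reported in his survey \cite[Section 2]{Barany02}, which also deduces the order of $\ln\sum_k\binom nkp_k$. We claim no priority for Lemma \ref{position} below, which is an explicit form of his upper bound. That most vertices of a polytope can be dropped at small cost was shown by Reisner, Schütt and Werner \cite{RSW01}. Lemma \ref{close} is a statement of this kind, and its proof borrows from Dudley \cite{Dudley74} and from Bronshtein and Ivanov \cite{BI75} the idea of pushing points along outer normals onto a larger sphere. The union bound is that of sample compression in learning theory \cite{LW86}, and normalization by a largest simplex is classical. Our contribution is the short route from these ideas to \eqref{Brunel}. No result of the cited papers is assumed.

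\section{Setting and notation}

Throughout, $d\geq 2$. We write $|\cdot|$ for volume, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $e_1,\ldots,e_d$ for the standard basis of $\R^d$. The closed unit ball is $B_d$, its volume is $\beta_d$, and $Q=[-1,1]^d$. For a compact set $G$ and $\delta>0$, let $G^\delta=G+\delta B_d$.

Let $\K$ be the class of convex bodies, that is, of compact convex subsets of $\R^d$ with positive volume. Under $\PP_K$, the points $X_1,X_2,\ldots$ are independent and uniform in $K\in\K$. The convex hull of the first $n$ is $\hat K_n$, and $V_n=|K\setminus\hat K_n|$. Points are \emph{in convex position} if none of them belongs to the convex hull of the others. Let $E_k$ be the event that $X_1,\ldots,X_k$ are in convex position, and let $p_k=\PP_K[E_k]$. Thus $p_1=1$ and $E_k\subseteq E_{k-1}$.

Invertible affine maps change neither $p_k$ nor the law of $V_n/|K|$, so we may always assume that
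\begin{equation}\label{normal}
[0,1/d]^d\subseteq K\subseteq Q.
\end{equation}
Indeed, choose a simplex of largest volume in $K$ and map its vertices to $0,e_1,\ldots,e_d$. This simplex contains $[0,1/d]^d$. Replacing its vertex $e_j$ by a point $x\in K$ multiplies its volume by $|\langle x,e_j\rangle|$, so this number is at most $1$.

\section{The deviation inequality and its proof}

\begin{theorem}\label{main}
Let $C=180\,d^{5/2}$. For every $n\geq 1$,
\[
\sup_{K\in\K}\PP_K\left[n\left(\frac{|K\setminus\hat K_n|}{|K|}-Cn^{-2/(d+1)}\right)>x\right]\leq e^{-x},\quad\forall x>0.
\]
\end{theorem}

In particular, uniformity in $K$ does not require constants exponential in $d$, as was suggested in \cite{Brunel13,Brunel17}. The rate $\gamma=1$ is optimal for every body.

\begin{proposition}\label{sharp}
If \eqref{Brunel} holds for some $K\in\K$, then $\gamma\leq 1$.
\end{proposition}

\begin{proof}
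Let $0<a<t<1$, and take a half-space that cuts volume $t|K|$ from $K$. With probability $(1-t)^n$ it contains no sample point, and then $V_n\geq t|K|$. For large $n$, \eqref{Brunel} with $x=an$ thus gives $(1-t)^n\leq C_1e^{-\gamma an}$. Hence $\gamma a\leq-\ln(1-t)$. Let $a\uparrow t$, and then $t\downarrow 0$.
\end{proof}

Theorem 1 of \cite{Brunel13} is stated with $\gamma=1/\beta_d$. For $d\leq 12$ one has $\beta_d>1$, so that statement follows from Theorem \ref{main}, with $C_1=1$. For $d\geq 13$ one has $\beta_d<1$, so it is false as printed, by Proposition \ref{sharp}. The discrepancy comes from a factor $\beta_d/d^d$ dropped in the last display of \cite{Brunel13}; the argument there gives $\gamma=d^{-d}$, which Theorem \ref{main} improves in every dimension.

The moment bounds of \cite{Brunel13} follow at once. By Theorem \ref{main}, $V_n/|K|$ is stochastically dominated by $(C+\xi)n^{-2/(d+1)}$, where $\xi$ is a standard exponential variable.

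\begin{corollary}
For all $q>0$, $n\geq1$ and $K\in\K$,
\[
\E_K\left[V_n^q\right]\leq \E\left[(C+\xi)^q\right]|K|^q\,n^{-2q/(d+1)}.
\]
\end{corollary}

The proof of Theorem \ref{main} rests on three lemmas. The first says that a uniform point is unlikely to fall just outside a given convex set.

\begin{lemma}\label{shell}
Let $K$ satisfy \eqref{normal}, and let $G\subseteq K$ be compact and convex. Then $\PP_K[X_1\in G^\delta\setminus G]\leq 4d^2\delta$ for all $\delta>0$.
\end{lemma}

\begin{proof}
Adding the segment $[-\delta e_j,\delta e_j]$ to a compact convex set lengthens each chord parallel to $e_j$ by $2\delta$. The volume gained is $2\delta$ times the $(d-1)$-dimensional volume of the projection along $e_j$, so a larger set gains at least as much. Adding the $d$ segments in turn to both $G$ and $K$, we get
\[
|G^\delta\setminus G|\leq|G+\delta Q|-|G|\leq|K+\delta Q|-|K|\leq\left((1+2d\delta)^d-1\right)|K|.
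\]
The last step holds because $\delta Q$ lies in a translate of $2d\delta K$, by \eqref{normal}. The probability is therefore at most $\min(1,e^{2d^2\delta}-1)\leq 4d^2\delta$.
\end{proof}

The second says that many points of a finite set are close to the convex hull of the others.

\begin{lemma}\label{close}
Let $k\geq2$, $R>0$ and $x_1,\ldots,x_k\in RB_d$. Let $P_i$ be the convex hull of the $x_j$, $j\neq i$, and let $\delta=8R(4d/k)^{2/(d-1)}$. Then $x_i\in P_i^\delta$ for at least $k/2$ indices $i$.
\end{lemma}

\begin{proof}
We may assume $\delta\leq 2R$, since otherwise every index qualifies. Let $I=\{i:x_i\notin P_i^\delta\}$. For $i\in I$, let $u_i$ be the unit vector pointing to $x_i$ from its nearest point in $P_i$. Then
\[
\langle u_i,x_i-x_j\rangle>\delta,\quad\forall j\neq i.
\]
Choose $t_i\geq R$ such that $y_i=x_i+t_iu_i$ has norm $2R$. For distinct $i,j\in I$, the inequality $\|a+b\|^2\geq4\langle a,b\rangle$ gives
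\[
\|y_i-y_j\|^2\geq 4\langle x_i-x_j,\,t_iu_i-t_ju_j\rangle>8R\delta.
\]
So the balls of radius $r=\sqrt{2R\delta}\leq 2R$ centered at the $y_i$ are disjoint. They lie between the spheres of radii $2R-r$ and $2R+r$ about the origin. Comparing volumes,
\[
\#I\leq\frac{(2R+r)^d-(2R-r)^d}{r^d}\leq 2d\left(\frac{4R}{r}\right)^{d-1}=2d\left(\frac{8R}{\delta}\right)^{\frac{d-1}{2}}=\frac k2.\qedhere
\]
\end{proof}

Together, they show that convex position is rare.

\begin{lemma}\label{position}
Let $A=64\,d^{5/2}(4d)^{2/(d-1)}$. Then $p_k\leq A^k(k!)^{-2/(d-1)}$ for all $K\in\K$ and $k\geq1$.
\end{lemma}

\begin{proof}
Assume \eqref{normal}, let $k\geq 2$, and apply Lemma \ref{close} to $X_1,\ldots,X_k$ with $R=\sqrt d$. On $E_k$, at least $k/2$ indices $i$ satisfy $X_i\in P_i^\delta\setminus P_i$. Hence
\begin{align*}
\frac k2\,p_k&\leq\sum_{i=1}^k\PP_K\left[E_k,\ X_i\in P_i^\delta\setminus P_i\right]\\
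&\leq k\,\PP_K\left[E_{k-1},\ X_k\in\hat K_{k-1}^\delta\setminus\hat K_{k-1}\right]\leq 4kd^2\delta\,p_{k-1}.
\end{align*}
The second inequality uses symmetry and $E_k\subseteq E_{k-1}$. The third is Lemma \ref{shell}, applied conditionally on $X_1,\ldots,X_{k-1}$. Thus $p_k\leq 8d^2\delta\,p_{k-1}=Ak^{-2/(d-1)}p_{k-1}$, and the claim follows by induction from $p_1=1\leq A$.
\end{proof}

\paragraph{Proof of Theorem \ref{main}}
Let $\varepsilon=Cn^{-2/(d+1)}+x/n$. We may assume $\varepsilon<1$, since $V_n\leq|K|$. Suppose that $V_n>\varepsilon|K|$. Taking one index for each vertex of $\hat K_n$, we find a nonempty set $J\subseteq\{1,\ldots,n\}$ such that the $X_j$, $j\in J$, are in convex position, and their convex hull has volume less than $(1-\varepsilon)|K|$ and contains all the other sample points. For a fixed $J$ of size $k$, conditioning on $(X_j)_{j\in J}$ shows that this has probability at most $p_k(1-\varepsilon)^{n-k}\leq p_ke^{k-n\varepsilon}$.

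Set $s=\frac{d+1}{d-1}$ and $z=(eAn)^{1/s}$. The union bound, the inequality $\binom nk\leq n^k/k!$ and Lemma \ref{position} give
\[
\PP_K\left[V_n>\varepsilon|K|\right]\leq e^{-n\varepsilon}\sum_{k=1}^n\frac{(en)^k}{k!}\,p_k
\leq e^{-n\varepsilon}\sum_{k=1}^n\left(\frac{z^k}{k!}\right)^{s}\leq e^{sz-n\varepsilon},
\]
because $\sum_k a_k^s\leq(\sum_k a_k)^s$ for nonnegative $a_k$. Finally, $eA=64e\,d^{5/2}(4d)^{s-1}$, so the weighted inequality of arithmetic and geometric means gives
\[
s(eA)^{1/s}\leq 64e\,d^{5/2}+4d(s-1)\leq 174\,d^{5/2}+16\leq C.
\]
Therefore $sz\leq Cn^{(d-1)/(d+1)}=n\varepsilon-x$, and the probability is at most $e^{-x}$. \qed

\paragraph{Remark}
The same proof covers the extension in \cite[Theorem 1]{Brunel17}. Suppose that the $X_i$ have a law $\mu$ on $B_d$ with density at most $M$. Lemma \ref{shell} for $K=Q$ gives $\mu(G^\delta\setminus G)\leq 2^dM\cdot4d^2\delta$ for every compact convex $G\subseteq B_d$. This multiplies $A$ by $2^dM\geq1$. Theorem \ref{main} then holds for the missing mass $1-\mu(\hat K_n)$ in place of $V_n/|K|$, with $C$ multiplied by $(2^dM)^{(d-1)/(d+1)}$.

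\end{document}
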